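# Weight Sharing is Sufficient for Learning from Correlated Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shalev-Shwartz, Shamir and Shammah showed that weight sharing can rescue Gradient Descent when the layers above a convolution, its *head*, have a low frequency component. On independent patches, a head without such a component can make learning exponentially hard. We prove that this condition disappears when the filters respond to a random component common to all patches, such as the brightness of an image. For one filter, Gradient Descent then succeeds in polynomial time for every known Boolean head, while networks without weight sharing can still need exponential time. Our main theorem treats any fixed number of overlapping filters of fixed window size, below an unknown head of any depth. It shows that the whole network is learnable whenever the head is learnable by statistical queries with the filters given. The overhead is polynomial if the common component has low rank. It is quasi-polynomial in general, and this is optimal for statistical queries. The theorem applies to deep Convolutional networks and to Recurrent networks with all weights unknown.

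## 1 Introduction

Training a network end to end can be much harder than training its upper layers on top of the correct features. When does this extra difficulty vanish, and is weight sharing what removes it?

Shalev-Shwartz, Shamir and Shammah [1] studied this question for a network that applies one filter to each of $k$ independent Gaussian patches in $\mathbb R^d$, and feeds the activations to a head $g$. They singled out two requirements. The first is a low frequency component in $g$: if $g$ is the parity, Gradient Descent (GD) fails even with Weight Sharing (WS) [2]. The second is WS itself: if $g$ is the parity plus one coordinate, a WS architecture succeeds and a Fully Connected (FC) one fails.

In this paper we remove the first requirement. It comes from the independence of the patches, whereas the patches of an image share its illumination, and the tokens of a text share its topic. With shared weights, such a common component moves all the responses of a filter together. An entire channel is then switched off with inverse polynomial probability, and no head can conceal this event. For one filter and $d=4k$, the statistical query complexity for the worst Boolean head is as follows.

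| | Untied weights | Shared weights |
|---|---|---|
| Independent patches | exponential | exponential |
| Patches with a common brightness | exponential | **polynomial** |

Section 2 demonstrates the effect on the parity. Section 3 proves the bottom row of the table, using GD on the squared loss for the positive result. Section 4 contains our main result, Theorem 4, which allows $r$ overlapping filters, an unknown head, and non-Gaussian patches. The exponent of its running time depends on the number of *filters*, rather than on the number of *neurons*. When the common component has full rank, we show that the complexity for one filter is $d^{\Theta(\log k)}$.

The results have limits. The algorithm of Theorem 4 uses moments and enumeration, and is not GD. It is intended for large $d$ and $k$ and few filters. Labels are noiseless, and the filters must respond to the common component. The lower bounds concern statistical queries and noisy GD.

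### 1.1 Related Work

Guarantees for learning a convolutional teacher mostly concern one hidden layer with a linear head [3, 4, 5, 6, 7]. Among these, Du, Lee and Tian [4] already found that correlated patches help, for one ReLU filter with average pooling. Deeper results cover one non-overlapping filter per layer [8], or hierarchical generative models [9]. Chen, Klivans and Meka [10] learn deep ReLU networks on isotropic Gaussians, in time exponential in the number of neurons. We borrow their scheme of alternating subspace recovery with enumeration.

The separation of Malach and Shalev-Shwartz [11] is due to locality rather than sharing. Polynomial gains from sharing appear in [12, 13, 14]. Mori and Weber [14] use equally correlated patches, as in our Section 4.2, with a sum-pooled teacher.

The closest idea to ours is that biasing the input creates low frequencies. See Kalai, Samorodnitsky and Teng [15], Arpe and Mossel [16], and Cornacchia, Mikulincer and Mossel [17], as well as [18, 19] for parities and [20] for spiked covariances. For arbitrary functions of $k$ relevant variables, the guarantees in this line are exponential in $k$. Ours are polynomial in $k$, and Theorem 1 shows that this depends on sharing.

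Our GD analysis follows the single-index argument of [21]. The lower bounds use the correlation method [22], its versions for noisy and equivariant GD [23, 24], and moment matching by duality [25].

## 2 Demonstration on the Parity

Let $x_i=\gamma_i+\beta$, where $\beta,\gamma_1,\dots,\gamma_k$ are independent standard Gaussians in $\mathbb R^d$. Let $y=\prod_i\mathrm{sign}(u^\top x_i)$ for a unit vector $u$, and let $\Phi$ be the Gaussian distribution function.

Given $\beta$, each sign is positive with probability $p=\Phi(u^\top\beta)$, and $p$ is uniform on $[0,1]$. All $k$ signs are therefore negative with probability $1/(k+1)$, compared with $2^{-k}$ for independent patches. Similarly, $\mathbb E[y\mid\beta]=(2p-1)^k$ has second moment $1/(2k+1)$. A noticeable part of the parity has become a function of the single projection $u^\top\beta$.

Now give the patches orthonormal filters $u_1,\dots,u_k$. The responses $u_i^\top x_i$ are independent, and the effect is gone. Weight sharing is what carries the correlation from the patches to the features.

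## 3 One Filter and an Arbitrary Head

Fix a unit vector $v\in\mathbb R^d$, $d\ge3$, which we think of as the constant patch. In this section,
$$x_i=\gamma_i+\beta v,\qquad \gamma_i\sim N(0,I_d),\quad \beta\sim N(0,1),$$
all independent. The target is
$$y=g\big(\mathrm{sign}(u^\top x_1),\dots,\mathrm{sign}(u^\top x_k)\big),\qquad u=\kappa v+a .$$
The head $g:\{\pm1\}^k\to\{\pm1\}$ and the number $\kappa\in(0,1]$ are known. The unit vector $a\perp v$ is unknown.

### 3.1 Hardness Result - FC Architecture

A *statistical query* (SQ) of tolerance $\tau$ is a function $q(x,y)\in[-1,1]$, answered by its expectation up to an error of $\tau$.

An *untied network* has separate trainable matrices $\Theta_1,\dots,\Theta_k$, and uses them and the input only through the products $\Theta_ix_i$. This includes FC and locally connected first layers, followed by any trainable layers. We assume that the initialization is invariant under $\Theta_i\mapsto\Theta_iO_i$ for all orthogonal $O_1,\dots,O_k$ fixing $v$, as i.i.d. Gaussian initialization is. A step of *noisy GD* clips the per-example gradients of an arbitrary loss to norm $1$, takes their population mean, and adds $N(0,\tau^2I)$.

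**Theorem 1.** *Let $\kappa=1$. There is $c>0$ such that, for every large even $k$, an explicit head $g$ has the following properties.*

1. *For every $a$, any untied network trained by $T\le\tau^2e^{ck}$ steps of noisy GD has expected classification error at least $1/4$.*
2. *If the target may use a separate filter $v+a_i$ at each position, any algorithm making at most $\tau^2e^{ck}$ queries of tolerance $\tau$ has expected error at least $1/4$ on some target.*

The head uses half of the patches to check that the brightness is moderate, and if it is, outputs the parity of the other half. The proof is in Appendix B.1.

### 3.2 Positive Result using GD - WS Architecture

As in [1], the learner uses the erf activation and the known head, extended multilinearly to $[-1,1]^k$. Given $\epsilon\in(0,1/2]$, put $\rho=\cos(\epsilon/k)$. For a unit vector $w\perp v$, define
$$p_w(x)=g\left(\Big(\mathrm{erf}\,\frac{(\kappa v+\rho w)^\top x_i}{\sqrt{2(1-\rho^2)}}\Big)_{i\le k}\right),\qquad F(w)=\tfrac12\,\mathbb E\,(p_w(x)-y)^2 .$$
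We run GD on the unit sphere of $v^\perp$: step against the tangential gradient, then normalize.

**Theorem 2.** *For every head $g$, GD with step size $1-\rho$, started at any $w$ with $a^\top w\ge0$, reaches $F\le4\epsilon$ in $(k/\epsilon)^{O(1/\kappa^2)}$ iterations. This remains true if each gradient has an error of norm at most $(\epsilon/k)^{c'/\kappa^2}$, where $c'$ is an absolute constant.*

A random initialization satisfies the condition with probability $1/2$. The error tolerance accommodates polynomial minibatches and inverse polynomial noise. It also accommodates clipping, once the loss is scaled down by a polynomial factor.

The proof, in Appendix B.2, rests on the fact that every head has a frequency $1$ component. Write $b_i=\kappa v^\top x_i$ and $z_i=a^\top x_i$. Given $b$, the label is a function of the standard Gaussian vector $z$. Let $\mathcal W_n$ be the squared norm of its Hermite component of degree $n$, averaged over $b$.

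**Lemma 1.** *If both labels have probability at least $\epsilon$, then $\mathcal W_1\ge(\epsilon/k)^{O(1/\kappa^2)}$.*

## 4 Several Overlapping Filters and an Unknown Head

### 4.1 Definitions, Notation

Fix a window $\mathcal J\subseteq\{0,\dots,k-1\}$ of size $\ell$, and positions $\mathcal I\subseteq[k]$ with $\mathcal I+\mathcal J\subseteq[k]$. A *filter* is a unit vector in $(\mathbb R^d)^{\mathcal J}$. For filters $U=(u_1,\dots,u_r)$, the responses form the matrix
$$(U*x)_{i,c}=\sum_{j\in\mathcal J}u_{c,j}^\top x_{i+j},\qquad i\in\mathcal I,\ c\in[r].$$
This covers unpadded convolutions of any stride and spatial dimension. The target is
$$y=g(U*x)\in[-1,1],$$
where the head $g$ now includes the first layer's biases and activation.

For $t\in\mathbb R^d$, write $\bar t=(t,\dots,t)$. Let $U_0$ be the $r\times d$ matrix with rows $\sum_ju_{c,j}$. Adding $\bar t$ to the input adds $(U_0t)_c$ to all of column $c$.

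Given a level $B$ and a set $S\subseteq[r]$, let $[Z]_S$ be the matrix with entries $\max(Z_{i,c},-B)$ for $c\in S$, and $-B$ for $c\notin S$. Thus the channels outside $S$ are switched off. A variable $X$ is $\sigma$-subgaussian if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$.

We make five assumptions. In them, a single known number $N\ge\max(k,2)$ bounds all the quantities that should be thought of as polynomial.

**(A1) The input has a Gaussian trend.** Let $\mathcal P\subseteq(\mathbb R^d)^k$ consist of the inputs that are polynomials in $i$ of degree less than $\ell$. For a known linear projection $\Pi$ onto $\mathcal P$, the trend $\mu=\Pi x$ is a centered Gaussian of known covariance, independent of $x-\mu$. Let $\langle\cdot,\cdot\rangle_*$ be the inner product on $\mathcal P$ in which $\mu$ is standard, and define the matrix $C$ by
$$t^\top C^{-1}t=\|\bar t\|_*^2 .$$
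We require that $\|\pi\|_*\le N\|\pi\|$ on $\mathcal P$, that $C\preceq N^2I$, and that $v^\top x_i$ is $N$-subgaussian for unit $v$.

Every non-degenerate Gaussian $N(0,\Sigma)$ has such a trend: project orthogonally in the inner product given by $\Sigma^{-1}$. For $x_i=\gamma_i+\beta$ with $\beta\sim N(0,\Sigma_0)$, this gives $C=\Sigma_0+I/k$. But $x-\mu$ need not be Gaussian, and its law need not be known. For $\ell=1$, take any centered subgaussian distribution of images, subtract the mean patch, and add an independent $N(0,C)$ vector to all patches.

**(A2) The filters respond to the common component.** The input is scaled so that the entries of $U*x$ are $1$-subgaussian. For a known $\kappa\in[1/N,1]$, we have $U_0CU_0^\top\succeq\kappa^2I$.

Let $\mathcal T$ be the span of the eigenvectors of $C$ with eigenvalue above $\kappa^2/(4r\ell)$. We call $m=\dim\mathcal T$ the *rank* of the common component.

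**(A3) The activation saturates on the left.** For all $Z$ and all $B\ge0$,
$$|g(Z)-g([Z]_{[r]})|\le Ne^{-B^2/4}.$$

**(A4) The target is stable.** If each filter of $U'$ is within $\eta\le1/3$ of the corresponding filter of $U$, then for all $t\in\mathbb R^d$,
$$\mathbb E\,\big|g(U'*(x+\bar t))-g(U*(x+\bar t))\big|\le N\eta\,\big(\|t\|+\log(1/\eta)\big).$$

With moderate biases, (A3) and (A4) hold for sign activations followed by any function, and for ReLU activations followed by any function with a polynomial Lipschitz constant (Appendix C.4).

**(A5) The head is learnable when the filters are given.** We have a deterministic SQ algorithm of tolerance $\tau\in[1/N,\epsilon]$, called the *head learner*, with the following guarantee. Take any filters $U'$, any $S\subseteq[r]$ and any $B\ge2\sqrt{\log N}$, and put $Z=[U'*x]_S$. From queries to $(Z,g(Z))$, the learner finds a function $H$ with $\mathbb E|H(Z)-g(Z)|\le\epsilon$.

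Whatever answers it receives, its queries are $1$-Lipschitz in the label, $H$ takes values in $[-1,1]$, and the run and each evaluation of a query or of $H$ take time at most $Q$. The Lipschitz condition is no restriction for $\pm1$ labels. For a known head, the learner simply returns $g$. We count real arithmetic at unit cost.

### 4.2 Hardness Result - Common Component of Full Rank

The rank cannot be ignored, even with weight sharing.

**Theorem 3.** *Let the input be as in Section 2, with $d$ large and $\log^3d\le k\le d$. There is a Boolean head $g$, computed by a circuit of size $\mathrm{poly}(k)$, with the following property. Any algorithm that learns the targets $g(\mathrm{sign}(u^\top x_1),\dots,\mathrm{sign}(u^\top x_k))$ to expected error below $1/4$, using $Q$ queries of tolerance $\tau$, has $Q/\tau^2\ge d^{\Omega(\log k)}$.*

The proof is in Appendix C.1.

### 4.3 Positive Result - WS Architecture

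**Theorem 4.** *Assume (A1)–(A5). There is an algorithm that, from random examples $(x,y)$, finds with probability at least $0.9$ a predictor $\hat y$ with $\mathbb E|\hat y(x)-y|\le4\epsilon$. Its time and sample complexity are*
$$\left(d\,Q\,2^s\binom{m+s}{s}\right)^{O(1)},\qquad s=O\!\left(\frac{r^4\ell^4}{\kappa^2}\log N\right).$$
*For fixed $r,\ell,\kappa$, this is $\mathrm{poly}(d,Q,N)$ when $m=O(\log N)$, and $\mathrm{poly}(Q)\,(d+1)^{O(\log N)}$ for every $m$.*

The algorithm uses its examples only to estimate means of functions of bounded variance. After truncating these functions, it is an SQ algorithm. Together with Theorem 3, it gives complexity $d^{\Theta(\log k)}$ in the setting of that theorem.

**Corollary 1.** *Fix $r,\ell,\kappa$ and assume (A1) and (A2). Each class below is learnable to error $\epsilon$ in time $\mathrm{poly}(d,N,1/\epsilon)$ if $m=O(\log N)$, and in time $(d+1)^{O(\log(N/\epsilon))}$ for every $m$.*

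1. *Sign activations, followed by any known Boolean function computable in polynomial time.*
2. *Deep ConvNets with a ReLU first layer, a constant number of further convolutional or pooling layers of constant width and window, and a linear readout. The activations are Lipschitz, and the last one is bounded by $1$.*
3. *Recurrent networks $\sigma_i=\mathrm{sign}(A\sigma_{i-1}+Ux_i+b)\in\{\pm1\}^r$, with $\ell=1$, a fixed $\sigma_0$, and a linear readout of $(\sigma_1,\dots,\sigma_k)$.*

*In the last two classes the architecture is known and all weights are unknown. Readouts have $\ell_1$ norm at most $1$, first layer biases and recurrent weights are $O(\sqrt{\log N})$, and all other parameters are $\mathrm{poly}(N)$.*

The difficulty in Theorem 4 is that the head may use one channel to hide another. We therefore find the filters one at a time. We run the head learner as if the missing filters did not exist, and show that if it is misled, its own queries reveal a missing filter.

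**Parameters.** Let $c_0$ be a large absolute constant. Increasing $N$ preserves the assumptions, so we may assume $N\ge\max(2^r,c_0)$, at the cost of a factor $O(r)$ in $\log N$. Put
$$\Lambda=N^{c_0\ell^2},\qquad \eta_j=\Lambda^{j-r-1}\ \ (0\le j\le r),\qquad \Gamma=N^{6\ell},$$
$$B=2\sqrt{\log(N/\eta_0)},\qquad M=B+\sqrt{8\log(k/\eta_0^2)},\qquad R=2\sqrt r\,M/\kappa .$$
Since $\log(1/\eta_0)\le N^5$, the numbers $B,M,R$ are $N^{O(1)}$, with an exponent independent of $c_0$. Take $s$ to be a large enough multiple of $r^3\ell^4\kappa^{-2}\log N$. In particular, $s\ge8eR^2$ and $2^s\ge2\Gamma/\eta_0$.

**The algorithm.** We search a tree. A node is a set $S\subseteq[r]$ with candidate filters $\hat U=(\hat u_c)_{c\in S}$, and the root has $S=\emptyset$. At each node:

1. Run the head learner. Answer each query $q$ by the average of $q([\hat U*x]_S,y)$ over fresh examples. Record the predictor $H([\hat U*x]_S)$, and append $|H(Z)-y|/2$ to the list of queries.
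2. From the listed queries, compute a subspace $W\subseteq\mathbb R^d$ by Lemma 2 below.
3. For each $c\notin S$, and each $\hat u_c$ in an $\eta_0$-net of the unit sphere of $W^{\mathcal J}$, create a child by adding $\hat u_c$.

Finally, return the recorded predictor with the least error on a fresh sample.

### 4.4 Phase 1 - Finding a Subspace

Let $\lambda_n\otimes t$ denote the array whose $i$th row is $\binom in t$. Here $i$ ranges over $[k]$ for inputs and over $\mathcal I$ for responses. The inputs of this form with $n<\ell$ span $\mathcal P$.

**Lemma 2.** *Suppose that we observe, with each random $x$, the values of at most $Q+1$ functions $\phi(x)\in[-1,1]$. Suppose that they depend only on the projections of the patches onto one unknown subspace of dimension at most $2r\ell$. In time $\mathrm{poly}(d,Q,2^s,\binom{m+s}s,1/\delta)$, with probability $1-\delta$, we can find $W$ of dimension at most $2r\ell$ such that*
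$$\left|\frac{d}{d\rho}\,\mathbb E\,\phi(x+\bar t+\rho\,\lambda_n\otimes v)\Big|_{\rho=0}\right|\le\eta_0$$
*for each $\phi$, each $n<\ell$, each unit $v\perp W$, and each $t\in\mathcal T$ with $\|\bar t\|_*\le R$.*

We apply the lemma to the functions $\phi(x)=q([\hat U*x]_S,\,g(U*x))$. The unknown subspace is spanned by the vectors $u_{c,j}$ and $\hat u_{c,j}$. The proof is in Appendix C.2.

### 4.5 Phase 2 - Finding a New Filter

Call a node *good* if $\|\hat u_c-u_c\|\le\eta_{|S|}$ for all $c\in S$. The next lemma, proved in Appendix C.3, is the heart of the argument.

**Lemma 3.** *Consider a good node at which the averages of step 1 are accurate to $\tau/8$, and the conclusion of Lemma 2 holds. Either its predictor has error at most $3\epsilon$, or it has a good child.*

**Proof of Theorem 4.** Each node has $\eta_0^{-O(r\ell^2)}$ children and the depth is $r$. Hence the tree has $N^{O(r^3\ell^4)}\le2^s$ nodes. Within the stated time, we can ensure with probability $0.9$ that all estimates at all nodes succeed, and that all final error estimates are accurate to $\epsilon/2$. The root is good, and nodes of depth $r$ have no children. By Lemma 3, some recorded predictor has error at most $3\epsilon$. The returned one has error at most $4\epsilon$. The last sentence of the theorem follows from $\binom{m+s}s\le\min(2^{m+s},(d+1)^s)$. ∎

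---

## A Standard Tools

We use three facts about Gaussians [26].

- **Mehler's formula.** If $z,z'$ are $\rho$-correlated standard Gaussian vectors, then $\mathbb E f(z)f(z')=\sum_n\rho^n\|f^{=n}\|_2^2$, where $f^{=n}$ is the Hermite component of degree $n$.
- **Poincaré's inequality.** For $\beta\sim N(0,1)$ and smooth $\psi$, we have $\mathrm{Var}\,\psi(\beta)\le\mathbb E\,\psi'(\beta)^2$.
- **Hypercontractivity.** A polynomial $P$ of degree at most $s$ has $\|P\|_4\le3^{s/2}\|P\|_2$. By Hölder's inequality, $\|P\|_1\ge3^{-s}\|P\|_2$.

Both lower bounds use the following form of the arguments in [22, 23].

**Lemma 4.** *Let $y_a$ be $\pm1$-valued targets, indexed by a random $a$, that agree outside a set $A$ of inputs. Put $f_a=y_a1_A$ and $\omega=(\mathbb E_{a,a'}\langle f_a,f_{a'}\rangle^2)^{1/2}$, with $a,a'$ independent. Averaged over $a$, the classification error is at least*
$$\tfrac12\big(\Pr(A)-\sqrt\omega\big)-\Delta,$$
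*where $\Delta=Q\omega/\tau^2$ for an algorithm making $Q$ queries, and $\Delta=\sqrt{T\omega}/(2\tau)$ for $T$ steps of noisy GD.*

**Proof.** For every function $\phi$, the Cauchy–Schwarz inequality gives
$$\mathbb E_a\langle\phi,f_a\rangle^2=\langle\phi\otimes\phi,\mathbb E_af_a\otimes f_a\rangle\le\omega\|\phi\|_2^2.\tag{1}$$
Consider a reference run, in which the labels on $A$ are fair coins. Its output $h$ is independent of $a$, and has error at least $(\Pr(A)-\langle h,f_a\rangle)/2$. By (1), this averages to at least $(\Pr(A)-\sqrt\omega)/2$.

The true and reference means of a query $q$ differ by $\langle\phi,f_a\rangle$, where $\phi(x)=(q(x,1)-q(x,-1))/2$. By (1) and Markov's inequality, all the reference answers are valid except with probability $Q\omega/\tau^2$.

For GD, apply (1) to each coordinate of the clipped gradient. At any parameter value, the squared distance between the true and reference mean gradients averages to at most $\omega$. By the chain rule, the Kullback–Leibler divergence of the reference trajectory from the true one averages to at most $T\omega/(2\tau^2)$. Pinsker's inequality finishes the proof. ∎

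For independent uniform unit vectors $u,u'\in\mathbb R^d$,
$$\mathbb E(u^\top u')^{2s}=\prod_{j=0}^{s-1}\frac{2j+1}{d+2j}\le(2s/d)^s.\tag{2}$$
On independent patches, two shared-filter parities have correlation $(\frac2\pi\arcsin u^\top u')^k$. Hence $\omega\le(2k/d)^{k/2}$, which gives the top row of the table in the introduction, as in [2].

## B Proofs of Section 3

### B.1 Proofs of Section 3.1

**Proof of Theorem 1.** Let $k=2n$. Set $g(\sigma)=\prod_{i>n}\sigma_i$ if $|\sum_{i\le n}\sigma_i|\le n/2$, and $g(\sigma)=1$ otherwise. Let $A$ be the event that the first case occurs. Keep the first $n$ filters equal to $v+a$. For $i>n$ use $v+a_i$, with $a_i$ independent and uniform on the unit sphere of $v^\perp$. Write $\mathbf a=(a_i)_{i>n}$.

Given $\beta$, the signs are independent with mean $\mathrm{erf}(\beta/2)$. Since $\mathrm{erf}(0.45)<1/2$ and $\Pr(|\beta|\le0.9)>0.63$, we have $\Pr(A)\ge0.6$ for large $n$. Since $\mathrm{erf}(1)>0.84$, Hoeffding's inequality gives $\Pr(A\mid\beta)\le e^{-n/18}$ for $|\beta|>2$. Also,
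$$\langle f_{\mathbf a},f_{\mathbf a'}\rangle=\mathbb E_\beta\Big[\Pr(A\mid\beta)\prod_{i>n}K_\beta\Big(\frac{1+a_i^\top a_i'}2\Big)\Big],$$
where $K_\beta(\varrho)$ is the expected product of the signs of two jointly Gaussian $N(\beta,2)$ variables of correlation $\varrho$.

By Mehler's formula, $K_\beta$ is nondecreasing on $[0,1]$, with values in $[0,1]$. By continuity, there is $c_1>0$ with $K_\beta(1/2)\le1-c_1$ for all $|\beta|\le2$. Each $a_i^\top a_i'$ is nonpositive with probability $1/2$. Therefore
$$\omega^2\le\mathbb E\langle f_{\mathbf a},f_{\mathbf a'}\rangle\le(1-c_1/2)^n+e^{-n/18}.$$
For small enough $c$, Lemma 4 now gives average error at least $1/4$ in both models. This proves part 2.

For part 1, take orthogonal maps $O_i$ that fix $v$ and send $a$ to $a_i$, with $O_i=I$ for $i\le n$. The substitution $x_i\mapsto O_ix_i$, $\Theta_i\mapsto\Theta_iO_i^\top$ preserves the network's output and the clipping. It also preserves the laws of the input, the initialization and the noise. It turns the shared target into the target indexed by $\mathbf a$. The expected error on the shared target thus equals the average error over $\mathbf a$. ∎

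### B.2 Proofs of Section 3.2

**Proof of Lemma 1.** Let $\psi(t)=\mathbb E[y\mid\beta=t]$. Increasing $\beta$ by $h$ has the same effect on the label as increasing every $z_i$ by $\kappa h$. Hence
$$\psi'(t)=\kappa\sum_i\mathbb E[yz_i\mid\beta=t].$$
The vector $z$ is independent of $(b,\beta)$, and $\mathcal W_1=\mathbb E\sum_i\mathbb E[yz_i\mid b]^2$. By the Poincaré, Cauchy–Schwarz and Jensen inequalities,
$$\mathrm{Var}\,\psi(\beta)\le\mathbb E\,\psi'(\beta)^2\le k\,\mathcal W_1 .$$

We may assume $g(-1,\dots,-1)=-1$. Put $t_0=(2/\kappa)\sqrt{\log(2k/\epsilon)}$. Given $\beta$, each response is Gaussian with mean $\kappa\beta$ and variance at most $2$. If $\beta\le-t_0$, all responses are negative except with probability $ke^{-\kappa^2t_0^2/4}=\epsilon/2$, so $\psi(\beta)\le-1+\epsilon$. On the other hand, $\mathbb E\psi(\beta)\ge-1+2\epsilon$. Thus
$$\mathrm{Var}\,\psi(\beta)\ge\epsilon^2\Pr(\beta\le-t_0)\ge(\epsilon/k)^{O(1/\kappa^2)}.\qquad∎$$

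**Proof of Theorem 2.** Let $\alpha$ be the angle between $w$ and $a$. Put $z_i'=\rho\,w^\top x_i+\sqrt{1-\rho^2}\,\gamma_i'$, with fresh standard Gaussian scalars $\gamma_i'$, and let $y'=g(\mathrm{sign}(b+z'))$. By multilinearity, $p_w(x)=\mathbb E[y'\mid x]$. The vector $z'$ is standard Gaussian, independent of $b$, and $(\rho\cos\alpha)$-correlated with $z$. In particular, $y'$ has the same law as $y$, and
$$F(w)\le\mathbb E|p_w-y|\le2\Pr(y'\ne y).\tag{3}$$
If some label has probability below $\epsilon$, then (3) gives $F\le4\epsilon$ everywhere. Otherwise Lemma 1 applies.

The quantity $\mathbb Ep_w^2$ does not depend on $w$. By Mehler's formula,
$$F(w)=\mathrm{const}-K(\rho\cos\alpha),\qquad K(\varrho)=\sum_n\mathcal W_n\varrho^n,\qquad\sum_n\mathcal W_n=1 .$$
For $\alpha\le\pi/2$ we have $\mathcal W_1\le K'(\rho\cos\alpha)\le\max_nn\rho^{n-1}\le1/(1-\rho)$. An exact step turns $w$ towards $a$ by the angle $\arctan(\lambda\sin\alpha)$, where
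$$\lambda=(1-\rho)\rho\,K'(\rho\cos\alpha)\in[2c_2,1],\qquad c_2=(1-\rho)\rho\,\mathcal W_1/2 .$$
This angle lies between $\lambda\alpha/2$ and $\alpha$.

A gradient error of norm at most $c_2\epsilon/(4k)$ changes the new direction by an angle of at most $c_2\epsilon/(2k)$. Hence
$$\alpha^{(t+1)}\le(1-c_2)\,\alpha^{(t)}+c_2\,\epsilon/(2k).$$
The angle stays at most $\pi/2$, and it is at most $\epsilon/k$ after $\lceil c_2^{-1}\log(\pi k/\epsilon)\rceil$ steps. By Lemma 1, $c_2\ge(\epsilon/k)^{O(1/\kappa^2)}$.

At that point, the centered Gaussians $b_i+z_i$ and $b_i+z_i'$ have correlation at least $\rho\cos\alpha\ge\cos(2\epsilon/k)$. Their signs differ with probability at most $2\epsilon/(\pi k)$. A union bound and (3) give $F\le4\epsilon/\pi$. ∎

## C Proofs of Section 4

### C.1 Proofs of Section 4.2

**Proof of Theorem 3.** In this proof, $s=\lfloor\frac17\log_3k\rfloor$. Put $t=u^\top\beta$, $\xi_i=u^\top\gamma_i$ and $\sigma_i=\mathrm{sign}(t+\xi_i)$. Let $J$ count the positive signs. Since $p=\Phi(t)$ is uniform on $[0,1]$, the count $J$ is uniform on $\{0,\dots,k\}$. Call $J$ *extreme* if $\min(J,k-J)<\sqrt k$. This event $\mathcal E$ has probability at most $4/\sqrt k$.

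*Step 1. There is $\bar g:\{0,\dots,k\}\to[-1,1]$, equal to $1$ at the extreme values, with $\mathbb E[\bar g(J)P(t)]=0$ for all polynomials $P$ of degree at most $s$.*

The admissible functions $\bar g$ form a compact convex set. If the claim fails, a separating hyperplane gives $P$ with $\|P\|_2=1$ and $\mathbb E[\bar g(J)P(t)]>0$ for all of them. Put $\bar P=\mathbb E[P(t)\mid J]$. Choosing $\bar g=-\mathrm{sign}\,\bar P$ at the other values yields
$$\mathbb E|\bar P|\le2\,\mathbb E[|\bar P|1_{\mathcal E}]\le4k^{-1/4}.$$

Now let $\hat t=\Phi^{-1}(J/k)$, and interpret signs at $\pm\infty$ as limits. The signs of $P(t)$ and $P(\hat t)$ can differ only if $|p-J/k|>k^{-1/3}$, or if $p$ is within $k^{-1/3}$ of the image of a root of $P$ under $\Phi$. By Chebyshev's inequality, this has probability at most $(2s+1)k^{-1/3}$. By hypercontractivity,
$$\mathbb E|\bar P|\ge\mathbb E[P(t)\,\mathrm{sign}P(\hat t)]\ge3^{-s}-2\sqrt{2s+1}\,k^{-1/6}.$$
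As $3^{-s}\ge k^{-1/7}$, the two bounds contradict each other for large $k$.

*Step 2. The function $\bar g(J)$ is orthogonal to all polynomials of degree at most $s$ in $(t,\xi_1,\dots,\xi_k)$.*

Let $G(p)=\mathbb E[\bar g(J)\mid p]$, let $\varphi=\Phi'$, and put $A_j(t)=\varphi(t)^jG^{(j)}(\Phi(t))$. For $\alpha\ge1$, the monic Hermite polynomials satisfy $\mathbb E[1_{\xi_i>-t}\,\mathrm{He}_\alpha(\xi_i)\mid t]=\varphi(t)\,\mathrm{He}_{\alpha-1}(-t)$. The function $\bar g(J)$ is symmetric and multilinear in these indicators. So for $|I|=j$ and degrees $\alpha_i\ge1$,
$$\mathbb E\Big[\bar g(J)\prod_{i\in I}\mathrm{He}_{\alpha_i}(\xi_i)\,\Big|\,t\Big]=\frac{(k-j)!}{k!}\,A_j(t)\prod_{i\in I}\mathrm{He}_{\alpha_i-1}(-t).$$
It remains to show that $\mathbb E[PA_j]=0$ whenever $\deg P\le s-j$. For $j=0$ this is Step 1. Since $A_{j+1}=A_j'+jtA_j$, integration by parts gives
$$\mathbb E[PA_{j+1}]=\mathbb E\big[((j+1)tP-P')A_j\big],$$
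and the claim follows by induction.

*Step 3. Rounding.*

A random affine map over the field of $2^k$ elements assigns pairwise independent uniform values to the patterns $\sigma$. Comparing these with a threshold that depends on $J$ gives pairwise independent signs $g(\sigma)$. Their means are within $2^{1-k}$ of $\bar g(J)$, and they equal $1$ when $J$ is extreme. Every outcome has a circuit of size $\mathrm{poly}(k)$.

A pattern that is not extreme has probability at most $1/\binom kJ\le2^{-\sqrt k}$. For its indicator $1_\sigma$ and an orthonormal Hermite polynomial $\chi$, we therefore have $\langle1_\sigma,\chi\rangle^2\le2^{-\sqrt k}\,\mathbb E[1_\sigma\chi^2]$. Summing over these patterns gives $\mathrm{Var}\langle g,\chi\rangle\le2^{-\sqrt k}$. There are at most $(k+2)^s$ such polynomials of degree at most $s$. By Step 2, some outcome $g$ has total Hermite weight on these degrees at most
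$$4^{1-k}+(k+2)^s2^{-\sqrt k}\le d^{-s},$$
where we used $\sqrt k\ge k^{1/6}\log d$.

By Mehler's formula, the targets with filters $u,u'$ have correlation at most $d^{-s}+|u^\top u'|^s$ in absolute value. By (2), $\omega\le d^{-s}+(2s/d)^{s/2}=d^{-\Omega(\log k)}$. Apply Lemma 4, with $A$ the whole space. ∎

### C.2 Proofs of Section 4.4

Adding $\pi\in\mathcal P$ to $x$ shifts $\mu$ and leaves $x-\mu$ unchanged. By (A1), for every bounded measurable $\phi$,
$$\mathbb E\,\phi(x+\pi)=\mathbb E\big[\phi(x)\,e^{\langle\pi,\mu\rangle_*-\|\pi\|_*^2/2}\big].\tag{4}$$
This is analytic in $\pi$, and
$$\frac d{d\rho}\,\mathbb E\,\phi(x+\rho\pi)\Big|_{\rho=0}=\mathbb E\big[\phi(x)\langle\pi,\mu\rangle_*\big],\qquad\langle\pi,\mu\rangle_*\sim N(0,\|\pi\|_*^2).\tag{5}$$

**Proof of Lemma 2.** If $d\le2r\ell$, take $W=\mathbb R^d$. Otherwise, choose a $*$-orthonormal basis of $\mathcal P$ whose first $m$ vectors span $\{\bar t:t\in\mathcal T\}$. Let $\nu\sim N(0,I_{\ell d})$ be the coordinates of $\mu$, and let $\chi_\alpha$ be the orthonormal Hermite polynomials.

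Put $\Psi(\pi)=\mathbb E\phi(x+\pi)$ and $\hat\phi_\alpha=\mathbb E[\phi(x)\chi_\alpha(\nu)]$. By Bessel's inequality, $\sum_\alpha\hat\phi_\alpha^2\le1$. Expand the exponential in (4) in Hermite polynomials and differentiate. At a point $\bar t$ with coordinates $\theta\in\mathbb R^m$, this gives
$$\nabla\Psi(\bar t)=\sum_{\alpha\in\mathbb N^m}\frac{\theta^\alpha}{\sqrt{\alpha!}}\,\zeta_\alpha,\qquad\zeta_\alpha=\big(\sqrt{\alpha_j+1}\;\hat\phi_{\alpha+e_j}\big)_{j\le\ell d},$$
where $\alpha$ is padded with zeros.

We have $\sum_{|\alpha|=p}\|\zeta_\alpha\|^2\le p+1$ and $\sum_{|\alpha|=p}\theta^{2\alpha}/\alpha!=\|\theta\|^{2p}/p!$. For $\|\theta\|\le R$ and $p\ge8eR^2$, the terms of degree $p$ therefore sum to a vector of norm at most $\sqrt{(p+1)R^{2p}/p!}\le2^{-p}$. So the terms of degree above $s$ contribute at most $2^{-s}$.

The derivative in the lemma equals $v^\top L_n\nabla\Psi(\bar t)$, where the known matrix $L_n^\top$ maps $v$ to the coordinates of $\lambda_n\otimes v$. Its norm is at most $Nk^{n+1/2}\le\Gamma$. Let $V$ be the unknown subspace. For $v\perp V$ the derivative vanishes at every $\theta$, so $L_n\zeta_\alpha\in V$ for every $\alpha$.

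Let $X$ be the matrix whose columns are the vectors $L_n\zeta_\alpha$, over all $\phi$, all $n<\ell$ and all $|\alpha|\le s$. It has rank at most $2r\ell$, and at most $(Q+1)\ell\binom{m+s}s$ columns. Each column is the mean of an observable vector with second moment at most $\Gamma^2\ell d(s+1)$. By Markov's inequality, within the stated time and with probability $1-\delta$, we obtain an empirical matrix with
$$\|\hat X-X\|_F\le\eta_0e^{-R^2/2}/4 .$$

Let $W$ be spanned by the top $2r\ell$ left singular vectors of $\hat X$. For a unit vector $v\perp W$,
$$\|v^\top X\|\le\sigma_{2r\ell+1}(\hat X)+\|\hat X-X\|\le2\|\hat X-X\| .$$
The coefficients $\theta^\alpha/\sqrt{\alpha!}$ form a vector of norm at most $e^{R^2/2}$. Thus the terms of degree at most $s$ contribute at most $\eta_0/2$ to the derivative. The others contribute at most $\Gamma2^{-s}\le\eta_0/2$. ∎

### C.3 Proofs of Section 4.5

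Fix a good node, and put $\eta=\eta_{|S|}\le1/\Lambda$. Let $U'$ consist of $\hat u_c$ for $c\in S$ and $u_c$ for $c\notin S$. Throughout this subsection, the constants in $O(\cdot)$ are absolute and do not depend on $c_0$.

Let $U'_h$ be the $r\times d$ matrix with rows $\sum_j\binom jhu'_{c,j}$, so that $\|U'_h\|\le\sqrt{r\ell}\,k^h\le N^{h+1}$. Vandermonde's identity gives
$$U'*(\lambda_n\otimes t)=\sum_{h=0}^n\lambda_{n-h}\otimes U'_ht.\tag{6}$$
We first show that shifts of the input control each channel separately.

**Lemma 5.** *Let $a\in\mathbb R^r$.*

1. *There is $t\in\mathcal T$ with $U'_0t=a$ and $\|\bar t\|_*\le2\|a\|/\kappa$.*
2. *For each $n<\ell$, there is $\pi\in\mathcal P$ with $U'*\pi=\lambda_n\otimes a$ and $\|\pi\|_*\le N^{6(n+1)}\|a\|\le\Gamma\|a\|$.*

**Proof.** Let $C_{\mathcal T}$ be the part of $C$ supported on $\mathcal T$. Since $\|U_0\|^2\le r\ell$, assumption (A2) and the definition of $\mathcal T$ give $U_0C_{\mathcal T}U_0^\top\succeq\frac34\kappa^2I$. Moreover,
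$$\|(U_0'-U_0)C_{\mathcal T}^{1/2}\|\le\sqrt{r\ell}\,N\eta\le\kappa/3 .$$
The $r$th singular value of $U_0'C_{\mathcal T}^{1/2}$ is therefore at least $\kappa/2$, which proves part 1. Note that $\|t\|\le N\|\bar t\|_*\le N^3\|a\|$.

For part 2, use induction on $n$. With $t$ as in part 1, take $\pi=\lambda_n\otimes t-\sum_{h=1}^n\pi_h$, where $\pi_h$ is the preimage of $\lambda_{n-h}\otimes U'_ht$ given by the induction hypothesis. By (6), $U'*\pi=\lambda_n\otimes a$. Finally,
$$\|\pi\|_*\le\Big(N^{n+5}+\sum_{h=1}^nN^{6(n-h+1)}N^{h+4}\Big)\|a\|\le N^{6(n+1)}\|a\|.\qquad∎$$

For a listed query $q$, let $\phi(x)=q([U'*x]_S,\,g(U*x))$ be the function that the algorithm observes. Define an idealized version by
$$q^*(Z)=q\big([Z]_S,\,g([Z]_{[r]})\big),\qquad f(a)=\mathbb E\,q^*(U'*x+\lambda_0\otimes a),\quad a\in\mathbb R^r.$$
Let $D_{n,c}f(a)$ be the derivative of this expectation when the argument of $q^*$ is moved in the direction $\lambda_n\otimes e_c$. In particular, $D_{0,c}f=\partial_cf$. By Lemma 5 and (4), the expectation is jointly smooth in these directions.

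Each entry of $U'*x$ is $2$-subgaussian, since $\sqrt\ell N\eta\le1$. By the choice of $M$, for every $c$,
$$\Pr\big(\max_i\,(U'*x)_{i,c}>M-B\big)\le\eta_0^2.\tag{7}$$
For $\|\bar t\|_*\le R$, the Lipschitz property of $q$, together with (A3) and (A4), gives
$$\mathbb E\,\big|\phi(x+\bar t)-q^*(U'*(x+\bar t))\big|\le N\eta\big(NR+\log(1/\eta)\big)+\eta_0\le N^{O(1)}\eta.\tag{8}$$

**Lemma 6.** *Let $a\in[-M,M]^r$ and $n<\ell$.*

1. *For every $c$, we have $|D_{n,c}f(a)|\le\Gamma$.*
2. *If $a_c=-M$, then $|D_{n,c}f(a)|\le2\Gamma\eta_0$.*
3. *For a unit vector $v\perp W$, put $b_h=U'_hv\in\mathbb R^r$. Then*
$$\Big|\sum_{h\le n}\sum_cb_{h,c}\,D_{n-h,c}f(a)\Big|\le N^{O(\ell)}\eta .$$

**Proof.** Let $\pi$ be the preimage of $\lambda_n\otimes e_c$ from Lemma 5. By (5),
$$D_{n,c}f(a)=\mathbb E\big[q^*(U'*x+\lambda_0\otimes a)\,\langle\pi,\mu\rangle_*\big],$$
which gives part 1.

For part 2, replace column $c$ of the argument of $q^*$ by $-B$. The expectation above becomes zero, because it is now the derivative of a constant. By (7), the replacement changes $q^*$ with probability at most $\eta_0^2$. The Cauchy–Schwarz inequality gives the claim.

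For part 3, use Lemma 5 to choose $t\in\mathcal T$ with $U'_0t=a$ and $\|\bar t\|_*\le R$. By (5) and (6), the sum equals
$$\mathbb E\big[q^*(U'*(x+\bar t))\,\langle\lambda_n\otimes v,\mu\rangle_*\big].$$
With $\phi(x+\bar t)$ in place of the first factor, this is at most $\eta_0$ in absolute value, by Lemma 2. Let $\Delta\in[0,2]$ be the absolute difference of these two factors. The second factor is a standard Gaussian $\gamma$ times a number of size at most $\Gamma$, and
$$\mathbb E[\Delta|\gamma|]\le M\,\mathbb E\Delta+2e^{-M^2/2}.$$
Now use (8) and $e^{-M^2/2}\le\eta_0$. ∎

**Proof of Lemma 3.** For $T\subseteq[r]$, let $a|_T$ agree with $a$ on $T$ and equal $-M$ elsewhere. Thus $0|_S$ is the shift that switches off the missing filters.

*Case 1. Every listed query has $|f(0)-f(0|_S)|\le\tau/2$.*

Put $Z=[U'*x]_S$. By (8), $|\mathbb E\phi-f(0)|\le\tau/8$ when $c_0$ is large. By (7),
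$$|f(0|_S)-\mathbb E\,q(Z,g(Z))|\le2r\eta_0^2\le\tau/8 .$$
Hence $|\mathbb E\phi-\mathbb E\,q(Z,g(Z))|\le3\tau/4$. Adding the sampling error, we see that the head learner received valid answers for the distribution of $(Z,g(Z))$. By (A5), $\mathbb E|H(Z)-g(Z)|\le\epsilon$. The same comparison for the appended query gives
$$\mathbb E|H(Z)-y|\le\epsilon+2\tau\le3\epsilon .$$

*Case 2. Some listed query has $|f(0)-f(0|_S)|>\tau/2$.*

Define
$$f_T(a)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f(a|_{T'}).$$
If $a_c=-M$ for some $c\in T$, the terms cancel in pairs and $f_T(a)=0$. By inclusion and exclusion, $f(0)-f(0|_S)=\sum_{T\not\subseteq S}f_T(0)$. We may therefore fix $T\not\subseteq S$ with
$$|f_T(0)|\ge2^{-r-1}\tau .$$
We show that every filter indexed by $T$ is close to $W^{\mathcal J}$.

Fix a unit vector $v\perp W$. Let $b_n=U'_nv$ and $\beta_n=\max_{c\in T}|b_{n,c}|$. Apply part 3 of Lemma 6 at a point $a|_{T'}$, where $a\in[-M,M]^r$ and $T'\subseteq T$. Bound the terms with $c\notin T'$ by part 2, using $|b_{h,c}|\le N^\ell$. Bound the terms with $c\in T'$ and $h<n$ by part 1. What remains is
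$$\Big|\sum_{c\in T'}b_{n,c}\,(\partial_cf)(a|_{T'})\Big|\le N^{O(\ell)}\Big(\eta+\sum_{h<n}\beta_h\Big).\tag{9}$$

Suppose that $\beta_n>0$, with the maximum attained at $c^*\in T$. Consider the path
$$a_c(\rho)=-\rho\,b_{n,c}/b_{n,c^*}\quad(c\in T),\qquad0\le\rho\le M,$$
whose other coordinates are zero. It starts at $0$, stays in $[-M,M]^r$, and ends at a point with $a_{c^*}=-M$, where $f_T$ vanishes. The derivative of $f_T$ along the path is at most $2^r/\beta_n$ times the right side of (9), in absolute value. Consequently,
$$2^{-r-1}\tau\le\frac{2^rM}{\beta_n}\,N^{O(\ell)}\Big(\eta+\sum_{h<n}\beta_h\Big).$$
Since $2^r$, $M$ and $1/\tau$ are $N^{O(1)}$, we get $\beta_n\le N^{O(\ell)}(\eta+\sum_{h<n}\beta_h)$. By induction, $\beta_n\le N^{O(\ell^2)}\eta$ for all $n<\ell$.

It remains to pass from these moments to the individual vectors $u'_{c,j}$. For $j\in\mathcal J$, let $L$ be the polynomial of degree less than $\ell$ that equals $1$ at $j$ and $0$ on the rest of $\mathcal J$. Lagrange's formula gives $|L|\le k^\ell$ on $\{0,\dots,\ell-1\}$. Newton's forward difference formula then gives $L(i)=\sum_{n<\ell}\theta_n\binom in$ with $|\theta_n|\le(2k)^\ell$. For $c\in T$,
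$$|v^\top u'_{c,j}|=\Big|\sum_{n<\ell}\theta_nb_{n,c}\Big|\le N^{O(\ell^2)}\eta .$$

The set $T$ does not depend on $v$. Choose $c\in T\setminus S$, so that $u_c'=u_c$. We have shown that $u_c$ is within $N^{O(\ell^2)}\eta$ of $W^{\mathcal J}$. Some point of the net is within twice this distance, plus $\eta_0$, of $u_c$. For large $c_0$, this is at most $\Lambda\eta=\eta_{|S|+1}$, so the corresponding child is good. ∎

### C.4 Proof of Corollary 1

We check (A3)–(A5), with $N$ replaced by a sufficiently large $\mathrm{poly}(N/\epsilon)$. The corollary then follows from Theorem 4, after dividing $\epsilon$ by $4$.

**(A3).** In all three classes, clipping at $-B$ has no effect once $B$ exceeds some $B_0=O(\sqrt{\log N})$. For smaller $B$ it changes the output by at most $2$, and $2e^{B_0^2/4}=\mathrm{poly}(N)$.

**(A4).** Each entry of $(U'-U)*(x+\bar t)$ is a $\sqrt\ell N\eta$-subgaussian variable plus a number of size at most $\sqrt\ell\,\eta\|t\|$. This settles class 2, whose heads are $\mathrm{poly}(N)$-Lipschitz.

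In classes 1 and 3, the output changes only if some response crosses one of a constant number of fixed thresholds. The variance of a linear functional $\xi(\mu)$ is $\sup_\pi\xi(\pi)^2/\|\pi\|_*^2$. Restricting to constant $\pi$ shows that $(U*\mu)_{i,c}$ has variance at least $(U_0CU_0^\top)_{cc}\ge\kappa^2$. By the independence in (A1), each response has density at most $1/\kappa$. Except with probability $\eta$, it moves by at most
$$\sqrt\ell\,\eta\big(\|t\|+N\sqrt{2\log(2/\eta)}\big).$$
A union bound over responses and thresholds gives (A4).

**(A5).** In class 1 the head is known. In classes 2 and 3 it has the form $\langle w,\psi_\vartheta(Z)\rangle$, where $\|w\|_1\le1$, the vector $\psi_\vartheta$ has $O(k)$ entries in $[-1,1]$, and $\vartheta$ has constant dimension. A grid of $\mathrm{poly}(N/\epsilon)$ points contains $\vartheta'$ with
$$\mathbb E\|\psi_{\vartheta'}(Z)-\psi_\vartheta(Z)\|_\infty\le\epsilon^2/8 .$$
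In class 2, this holds because $\psi_\vartheta$ is Lipschitz in $\vartheta$, with constant $\mathrm{poly}(N)(1+\max_{i,c}Z_{i,c}^+)$. In class 3, the units outside $S$ equal $-1$ under both parameters. The other responses have density at most $\sqrt kN$ near the thresholds, since $C\succeq I/(kN^2)$, so the same union bound applies.

At $\vartheta'$, some readout has squared error at most $\epsilon^2/4$. For each grid point, query the second moments of the vector $(\psi_{\vartheta'}(Z),g(Z))$, scaled by $1/2$, with tolerance $\tau$ equal to a small multiple of $\epsilon^2$. These determine the convex squared loss, and each coordinate of its gradient, to within $O(\tau)$ on the $\ell_1$ ball. Projected gradient descent then finds an $O(\tau)$-optimal readout in polynomial time. The best grid point yields $H$ with squared error at most $\epsilon^2$, and hence absolute error at most $\epsilon$. ∎
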